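# Fitting linearly independent functional data from almost all initial weights by two-layer sigmoidal networks of explicit width

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies whether backpropagation fits functional data when the initial weights are unrestricted. We consider a Hilbert feedforward neural network with $m$ hidden tanh or logistic neurons and one linear output. Both layers are trained on the squared error of $p$ linearly independent inputs. Let $\kappa$ be the largest squared norm of an input divided by the least eigenvalue of the Gram matrix. If $m>\kappa(p-1)$, then for all targets the gradient flow drives the error to zero from almost all initial weights. For targets outside finitely many proper subspaces, the weights converge exponentially. For these targets the Hilbert parallel overrelaxation backpropagation algorithm also converges to zero error, provided that its learning rates have an infinite sum and lie below a bound depending on the data and the initial weights. The width condition cannot be stated in terms of $p$ alone: for every $m\ge2$, there are three independent inputs with $\kappa\le144m^2$ on which the flow fails from an open set of initial weights. The convergence proof uses the non-oscillation theorem of Do, Jentzen, and Kuckuck.

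**Keywords:** functional data; feedforward neural network; backpropagation; global convergence; network width

## 1. Introduction

Feedforward neural networks can take curves and other elements of a Hilbert space as inputs [1, 2]. Zhao [1] proposed the Hilbert parallel overrelaxation backpropagation (HPORBP) algorithm for such Hilbert feedforward neural networks (HFNNs). Following Mangasarian and Solodov [3], that paper proves that the gradient of the error tends to zero, assuming that it is globally bounded and Lipschitz. These assumptions exclude the linear output unit used in its experiments. Moreover, theorems of this type (see also [4]) concern stationarity. They do not say whether the network fits the data.

In an infinite-dimensional space, finitely many inputs are typically linearly independent. Independence is a classical condition against suboptimal local minima [5], and bad valleys disappear once there are as many hidden neurons as samples [6, 7]. However, the error is not coercive, and the weights may escape to infinity [8, 9]. Hence a good landscape does not settle the question.

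The global convergence theorems closest to this setting restrict the initial weights. Du *et al.* [10] and Oymak and Soltanolkotabi [11] obtain convergence with high probability for wide networks with a prescribed random initialization. Chen *et al.* [12] treat wide networks with independent inputs and fixed output weights. Chatterjee [13] allows any width for independent inputs, but requires special initial weights with a large output layer. The mean-field results [14, 15] concern infinite width and assume that the flow converges. Wang [16] covers almost all initial weights and proves convergence to a neighbourhood of a stationary point.

In this paper, we consider $p$ independent inputs, $m$ hidden tanh or logistic neurons, one linear output, and the squared error. Let $\kappa$ be the ratio (2.1), which is at most the condition number of the Gram matrix. We prove the following.

- If $m>\kappa(p-1)$, the error tends to zero along the gradient flow for all targets and almost all initial weights (Theorem 3.7). The width is independent of the targets, of the accuracy, and of the scale of the initial weights.
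- For generic targets, the weights then converge. The HPORBP algorithm also converges to zero error if its learning rates are nonsummable and small enough for the given initial weights (Theorem 3.8).
- At every width $m\ge2$, the flow fails on an open set of initial weights for suitable data with $p=3$ (Theorem 4.1). So some dependence on the conditioning is necessary.

To our knowledge, no finite width was previously known to give almost-everywhere convergence of these networks for arbitrary independent inputs. Unlike [10–13], we do not bound the training time.

The idea is to show that a trajectory escaping at positive error must produce at least $m/\kappa$ directions of negative curvature. The data can stabilize only $p-1$ of them. The remaining curvature is only of order $1/t$, but it confines such trajectories to a null set. This is an analogue at infinity of saddle avoidance [17].

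Our main external tool is the non-oscillation theorem in the recent preprint [18]. The description of logarithmically growing weights is inspired by [19]. Identity (3.3) is a form of the logarithmic convexity method [20], and Lemma 3.4 is a range invariance property of the kind used in inverse problems [21].

Section 2 introduces the network, the algorithms, and the non-oscillation theorem. Section 3 proves the convergence theorems. Section 4 constructs the examples of failure, and Section 5 concludes.

## 2. Hilbert feedforward neural networks and their training

### 2.1. The network

Let $\mathcal H$ be a real Hilbert space, and let $(\xi_k,y_k)\in\mathcal H\times\mathbb R$, $k=1,\dots,p$, be the data. Throughout, $\xi_1,\dots,\xi_p$ are linearly independent. Let $\lambda>0$ be the least eigenvalue of their Gram matrix, and put
$$\kappa=\lambda^{-1}\max_k\|\xi_k\|^2\ge1. \tag{2.1}$$

**Definition 2.1.** Fix $c\ge0$ and sample weights $\pi_k>0$. The HFNN with weights $\theta=(a_i,w_i)_{i=1}^m\in(\mathbb R\times\mathcal H)^m$ is
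$$f_\theta(\xi)=\sum_{i=1}^m a_i\big(c+\tanh\langle w_i,\xi\rangle\big).$$
Its error functional is $\phi=\frac12\|F\|^2$, where $F_k(\theta)=\sqrt{\pi_k}\,(f_\theta(\xi_k)-y_k)$. We write $J$ for the derivative of $F$.

**Remark 2.2.** The logistic function is $\frac12(1+\tanh\frac z2)$. It reduces to $c=1$ on replacing $\xi_k,y_k,\pi_k$ by $\xi_k/2,\,2y_k,\,\pi_k/4$, which changes neither $\phi$ nor $\kappa$. Hidden biases are covered by using the inputs $(\xi_k,1)\in\mathcal H\oplus\mathbb R$.

**Definition 2.3.** The target $y\in\mathbb R^p$ is *exceptional* if, for some nonempty $K\subseteq\{1,\dots,p\}$, the vector $(y_k)_{k\in K}$ lies in a proper subspace of $\mathbb R^K$ spanned by vectors with entries $c\pm1$. The zero subspace is included.

The exceptional targets form a finite union of proper subspaces, independent of the inputs and of $m$.

### 2.2. The gradient flow and the HPORBP algorithm

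The gradient flow $\dot\theta=-\nabla\phi(\theta)$ exists for all $t\ge0$, because
$$\|\theta(t)-\theta(0)\|^2\le t\,\phi(\theta(0)). \tag{2.2}$$
Let $X$ be the span of the inputs. The components of $w_i$ orthogonal to $X$ neither move nor affect $\phi$, so in studying the flow we take $w_i\in X$.

The words *almost all* refer to Lebesgue measure on $(\mathbb R\times X)^m$. A property of almost all initial weights thus holds with probability one under every nondegenerate Gaussian law, whatever its mean and scale.

Write
$$w_i=\sum_k u_{ik}\xi_k,\quad z_{ik}=\langle w_i,\xi_k\rangle,\quad x_{ik}=\tanh z_{ik},\quad r_k=\sqrt{\pi_k}F_k.$$
Along the flow, $r$ is bounded and
$$\dot a_i=-\sum_k r_k(c+x_{ik}),\qquad \dot u_{ik}=-a_ir_k(1-x_{ik}^2). \tag{2.3}$$
We will often use $e^{-2|z_{ik}|}\le1-x_{ik}^2\le4e^{-2|z_{ik}|}$.

**Algorithm 2.4** (HPORBP, in the form of [1, Algorithm 3.1]). Divide the samples into classes of sizes $n_l$, one for each processor. Given $\theta^j$ and a learning rate $\alpha_j$:

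- Each processor starts from $\theta^j$ and visits its samples in order.
- At sample $k$, it updates the weights one after another. Each update is a partial gradient step of rate $\alpha_j$ on $\frac12(f_\theta(\xi_k)-y_k)^2$, computed at the newest weights.
- The new iterate $\theta^{j+1}$ is the average of the results with coefficients $n_l/p$.

For this algorithm we take $\pi_k=n_l/p$ for $k$ in class $l$. Uniformly for $\theta^j$ in a bounded set and $\alpha_j\le1$, all intermediate points are within $O(\alpha_j\|F(\theta^j)\|)$ of $\theta^j$. Consequently,
$$\theta^{j+1}=\theta^j-\alpha_j\nabla\phi(\theta^j)+O\big(\alpha_j^2\|F(\theta^j)\|\big). \tag{2.4}$$
Only (2.4) will be used, so batch and cyclic backpropagation are covered as well.

### 2.3. Tame functions along a trajectory

**Theorem 2.5** ([18, Theorem 1.1]). *Let $V\in C^1(\mathbb R^n)$ and $A\subseteq\mathbb R^n$ be definable in an o-minimal structure. If $\gamma:[0,\infty)\to\mathbb R^n$ solves $\dot\gamma=\nabla V(\gamma)$, then $\gamma^{-1}(A)$ is a finite union of points and intervals.*

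The real exponential field is o-minimal [22], and $(t,\theta(t))$ is a gradient trajectory of the definable function $t-\phi(\theta)$. Call a function of large $t$ *tame* if it equals $h(t,\theta(t))$ with $h$ definable in this field. Algebraic operations, logarithms, real powers, and ordered eigenvalues of symmetric matrices preserve tameness.

By Theorem 2.5, a real tame function eventually has constant sign. Also, the curve eventually stays in one cell of a $C^1$ cell decomposition for $h$ [23], so derivatives of tame functions are tame. Thus every real tame function is eventually monotone and has a limit in $[-\infty,\infty]$.

From now on, a prime denotes $t\,d/dt$. L'Hôpital's rule gives, for tame $h$,
$$\lim h'=\lim\frac{h}{\log t}. \tag{2.5}$$
In particular, $h'\to0$ if $h$ is bounded.

## 3. Convergence from almost all initial weights

In this section, asymptotic statements refer to $t\to\infty$, and constants may depend on the trajectory.

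Let $s_{ik}\in\{-1,1\}$ be the eventual sign of $z_{ik}$, with $s_{ik}=1$ if $z_{ik}$ eventually vanishes. Put
$$b_{ik}=a_i(s_{ik}-x_{ik}),\qquad I=\{i:|a_i|\to\infty\},\qquad D=\{(i,k):i\in I,\ b_{ik}\text{ is bounded}\}.$$
Then
$$f_\theta(\xi_k)=\sum_i\big[(c+s_{ik})a_i-b_{ik}\big]. \tag{3.1}$$

**Lemma 3.1.** *Along every trajectory, the limits $U_{ik}=\lim u_{ik}'$ and $v_i=\lim w_i'=\sum_kU_{ik}\xi_k$ are finite. Moreover:*

1. *$a_i^2=O(\log t)$ and $\|\dot\theta\|=O(1/t)$;*
2. *if $U_{ik}\ne0$, then $|\langle v_i,\xi_k\rangle|\le\frac12$;*
3. *$\sum_{(i,k)\in D}s_{ik}U_{ik}\le0$.*

*Proof.* Eventually, either $|z_{ik}|\le\log t$ or $|z_{ik}|>\log t$. In the second case, (2.2) and (2.3) give $\dot u_{ik}=O(t^{-3/2})$, so $u_{ik}$ is bounded. Therefore
$$\|w_i\|^2=\sum_ku_{ik}z_{ik}=O(\|w_i\|\log t).$$
By (2.5), the limits are finite.

We next compare the unbounded terms of (3.1). Form a vector from those $a_i$ and $b_{ik}$ that are unbounded. Their contribution to (3.1) is a fixed linear map of this vector, and it stays bounded. So the orthogonal projection $(\hat a,\hat b)$ of the vector onto the kernel of that map differs from the vector by $O(1)$. In particular, $\hat a_i/a_i\to1$ and $\hat b_{ik}/b_{ik}\to1$. Multiplying the kernel relations by $tr_k$ and summing gives
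$$\sum_{i\in I}\hat a_i\sum_k tr_k(c+s_{ik})=\sum_{i\in I,\ (i,k)\notin D}tr_k\hat b_{ik}.$$
By (2.3),
$$a_i\sum_ktr_k(c+s_{ik})=-a_ia_i'+\sum_ktr_kb_{ik},\qquad tr_kb_{ik}=-\frac{s_{ik}u_{ik}'}{1+|x_{ik}|}=O(1).$$
Since $|x_{ik}|\to1$ for $(i,k)\in D$, we obtain
$$\sum_{i\in I}(1+o(1))\,a_ia_i'=-\frac12\sum_{(i,k)\in D}s_{ik}U_{ik}+o(1). \tag{3.2}$$
Every term on the left is eventually nonnegative. This proves (3) and shows that $(a_i^2)'$ is bounded for $i\in I$. Hence $a_i^2=O(\log t)$ and $a_i'\to0$ for all $i$, which gives (1).

Finally, (2.3) yields $|u_{ik}'|\le t^{1-2|\langle v_i,\xi_k\rangle|+o(1)}$, which gives (2). □

Call a trajectory *failing* if $\lim\phi>0$. Then some $r_k$ has a nonzero limit. We will show that failing trajectories start in a null set, by comparing pairs of them. All the sets of initial weights involved are Borel.

Two elementary facts are needed. First, suppose that $M\dot\delta=-S\delta$ with symmetric matrices $M(t)$ and $S(t)$. For a scalar function $\beta$, put
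$$d=\dot\delta-\beta\delta,\qquad \Psi=\langle Md,\delta\rangle=-\langle(S+\beta M)\delta,\delta\rangle.$$
Differentiation gives
$$\dot\Psi=2\beta\Psi+2\langle Md,d\rangle-\Big\langle\tfrac{d}{dt}(S+\beta M)\,\delta,\delta\Big\rangle. \tag{3.3}$$
The same holds with primes in place of time derivatives.

Second, let $\theta(0)$ be a density point of a set $A$, and fix $t_1$. There are trajectories $\tilde\theta$ starting in $A$, arbitrarily near $\theta(0)$, for which $\tilde\theta(t_1)-\theta(t_1)$ is nonzero and points arbitrarily near any prescribed direction. This holds in any smooth coordinates, because the time-$t_1$ map is a local diffeomorphism.

**Lemma 3.2.** *The failing trajectories for which some $v_i=0$ start in a null set.*

*Proof.* On such a trajectory $w_i=o(\log t)$. By independence of the inputs, the vector $n_i=\sum_kr_k(1-x_{ik}^2)\xi_k$ has norm $t^{-o(1)}$. Since $\dot w_i=-a_in_i$, we have $|a_i|\le t^{-1+o(1)}$.

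Consider the direction that changes $a_i$ by $-\varepsilon\|n_i\|$ and $w_i$ by $n_i/\|n_i\|$. The second derivative of $\phi$ in this direction is at most
$$C\varepsilon^2\|n_i\|^2-2\varepsilon\|n_i\|^2+C|a_i|.$$
Taking a small fixed $\varepsilon$, we see that the least eigenvalue of $\nabla^2\phi(\theta(t))$ is at most $-t^{-o(1)}$.

Suppose the lemma is false. Then the bounds in Lemma 3.1(1) hold uniformly on a set $A$ of such initial weights with positive measure. Let $\theta(0)\in A$ be a density point. Choose $\beta=t^{-\gamma}$ with $0<\gamma<\frac14$ so that every eigenvalue of $\beta^{-1}\nabla^2\phi(\theta(t))$ tends to $0$ or $\pm\infty$. This excludes only finitely many $\gamma$, and the least eigenvalue tends to $-\infty$.

For another trajectory starting in $A$, the difference $\delta=\tilde\theta-\theta$ satisfies
$$\dot\delta=-S\delta,\qquad S=\int_0^1\nabla^2\phi(\theta+\tau\delta)\,d\tau.$$
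The third derivatives of $\phi$ are $O(1+\sum_i a_i^2)$. Hence
$$\|\dot S\|\le Ct^{-1}\log t,\qquad \|S-\nabla^2\phi(\theta)\|\le C\|\delta\|\log t.$$
Apply (3.3) with $M=\mathrm{Id}$, and fix a large $t_1$. While $t\ge t_1$ and $\|\delta\|\le t^{-1/2}$, we have $\|d\|=\|(S+\beta)\delta\|\ge\beta\|\delta\|/2$. Therefore $\dot\Psi\ge2\beta\Psi$.

Choose $\tilde\theta$ so that $\delta(t_1)$ is very small and nearly parallel to a lowest eigenvector. Then $\Psi(t_1)>0$. Positivity of $\Psi$ implies $\beta\|\delta\|\le\|\dot\delta\|\le C/t$, so $\|\delta\|$ never reaches $t^{-1/2}$. Thus $\Psi$ is positive and increasing for all $t\ge t_1$. This contradicts $\Psi\le\|\dot\delta\|\|\delta\|\to0$. □

In Lemmas 3.3–3.5, we fix a failing trajectory with all $v_i\ne0$. Then $|a_i|\ge1/(Ct)$ by (2.3).

Let $Z=\{i:a_i\to0\}$. For $i\in Z$, replace the coordinate $a_i$ by $\log|a_i|$, and call the new coordinate vector $\chi$. Until the end of Lemma 3.6, derivatives of $F$ and $\phi$ and Euclidean norms refer to these coordinates. By (2.5), $\chi'$ has a finite limit and $\chi''\to0$. The flow becomes
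$$M\chi'=-t\nabla\phi(\chi), \tag{3.4}$$
where $M$ is diagonal, with entry $a_i^2$ at each logarithmic coordinate and $1$ elsewhere. Eventually $0<M\le\mathrm{Id}$, and $M$ tends to a coordinate projection $M_\infty$.

Put
$$H=t\nabla^2\phi=tJ^\top J+N,\qquad N=t\sum_kF_k\nabla^2F_k.$$
Let $\varepsilon_i=1$ for $i\in Z$ and $\varepsilon_i=1/a_i$ otherwise. For a vector $\zeta=(\mu_i,\omega_i)_{i=1}^m$, direct differentiation and (2.3) give
$$\langle N\zeta,\zeta\rangle=\sum_i\Big[-2\varepsilon_i\mu_i\langle w_i',\omega_i\rangle+2\sum_kx_{ik}u_{ik}'\langle\omega_i,\xi_k\rangle^2\Big]-\sum_{i\in Z}a_ia_i'\mu_i^2. \tag{3.5}$$
All coefficients converge, and those in the last sum tend to zero. So $N$ has a limit $N_\infty$, which is block diagonal with one block for each neuron.

**Lemma 3.3.** *The matrix $N_\infty$ has at least $m/\kappa$ negative eigenvalues. If $m>\kappa(p-1)$, there is $c_0>0$ such that the least eigenvalue of $H$ is at most $-c_0$ for all large $t$.*

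*Proof.* If $i\notin I$, then $\lim\varepsilon_i\ne0$. Taking $\omega_i=v_i$ and a large $\mu_i$ of suitable sign shows that block $i$ has a negative eigenvalue.

Let $i\in I$, and let $q_i$ be the number of $k$ with $(i,k)\in D$ and $s_{ik}U_{ik}<0$. For these $k$ we have $x_{ik}\to s_{ik}$. The numbers $\langle\omega_i,\xi_k\rangle$ can be prescribed freely, so block $i$ has at least $q_i$ negative eigenvalues.

If $\langle v_i,\xi_k\rangle\ne0$, then its sign is $s_{ik}$, and $b_{ik}\to0$ by Lemma 3.1(1). In particular, $(i,k)\in D$. Lemma 3.1(2) therefore gives
$$\|v_i\|^2=\sum_kU_{ik}\langle v_i,\xi_k\rangle\le\frac12\sum_{k:(i,k)\in D}(s_{ik}U_{ik})^+.$$
Since $\lambda\sum_kU_{ik}^2\le\|v_i\|^2$, the negative parts satisfy
$$\sum_{k:(i,k)\in D}(s_{ik}U_{ik})^-\le\sqrt{q_i/\lambda}\,\|v_i\|\le\|v_i\|^2+\frac{q_i}{4\lambda}.$$
Summing over $I$ and using Lemma 3.1(3), we get
$$\sum_{i\in I}\|v_i\|^2\le\frac1{4\lambda}\sum_{i\in I}q_i.$$
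Choose $k$ with $\lim r_k\ne0$. For $i\in I$, (2.3) gives $1-x_{ik}^2=O(1/t)$, so $|\langle v_i,\xi_k\rangle|\ge\frac12$. Hence $\|v_i\|^2\ge1/(4\kappa\lambda)$ and $\sum_{i\in I}q_i\ge|I|/\kappa$. The number of negative eigenvalues is at least
$$m-|I|+|I|/\kappa\ge m/\kappa.$$

If $m>\kappa(p-1)$, then $N_\infty$ is negative definite on a subspace of dimension $p$. For each $t$, this subspace contains a unit vector $\zeta$ with $J\zeta\in\mathbb RF$, since this imposes only $p-1$ linear conditions. By (3.4),
$$\|J\zeta\|=|\langle\nabla\phi,\zeta\rangle|/\|F\|=O(1/t).$$
Thus $\langle H\zeta,\zeta\rangle=\langle N_\infty\zeta,\zeta\rangle+o(1)$, as required. □

The positive eigenvalues of $H$ can be unbounded, and $M_\infty$ can be singular. The next two lemmas deal with these difficulties. Let
$$\nu=\big((x_{ik}),(1/a_i)_{i\notin Z}\big).$$
This vector is bounded and tame.

**Lemma 3.4.** *There is a matrix function $T(\nu,\delta)$, smooth up to and including $x_{ik}=\pm1$, such that $T(\nu,0)=\mathrm{Id}$ and*
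$$J(\chi+\delta)=J(\chi)\,T(\nu,\delta). \tag{3.6}$$

*Proof.* For $x=\tanh z$, we have
$$\tanh(z+h)=x+(1-x^2)\psi(x,h),\qquad \psi(x,h)=\frac{\tanh h}{1+x\tanh h}.$$
Let $\delta_i$ be the displacement of the scalar coordinate of neuron $i$, and let $h_{ik}$ be the displacement of $z_{ik}$. Evaluate $\psi$ and $\partial_h\psi$ at $(x_{ik},h_{ik})$. Define $T$ on block $i$ by $(\mu,\omega)\mapsto(\mu^*,\omega^*)$, where
$$\begin{aligned}
\mu^*&=\mu,&\langle\omega^*,\xi_k\rangle&=\psi\mu/a_i+(1+\delta_i/a_i)\,\partial_h\psi\,\langle\omega,\xi_k\rangle&&(i\notin Z),\\
\mu^*&=e^{\delta_i}\mu,&\langle\omega^*,\xi_k\rangle&=e^{\delta_i}\big(\psi\mu+\partial_h\psi\,\langle\omega,\xi_k\rangle\big)&&(i\in Z).
\end{aligned} \tag{3.7}$$
Independence of the inputs determines $\omega^*\in X$. Substitution gives (3.6). □

**Lemma 3.5.** *For all but finitely many $\beta\in\mathbb R$, the matrix $H+\beta M$ has a uniformly bounded inverse for large $t$.*

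*Proof.* Since $N$ is bounded, we can choose a constant $K$ with $H+K\ge\mathrm{Id}$. The resolvent $R=(H+K)^{-1}$ is bounded and tame, so it has a limit $R_\infty$. We have
$$H+\beta M=(H+K)\big(\mathrm{Id}+R(\beta M-K)\big).$$
It therefore suffices to show that the polynomial $\det(\mathrm{Id}+R_\infty(\beta M_\infty-K))$ does not vanish at $\beta=\sqrt{-1}$.

Otherwise there is a complex vector $\zeta_\infty\ne0$ with $\zeta_\infty=R_\infty\eta$, where $\eta=(K-\sqrt{-1}\,M_\infty)\zeta_\infty$. The Hermitian product $\langle\eta,\zeta_\infty\rangle$ is real, so $M_\infty\zeta_\infty=0$ and $\zeta_\infty=KR_\infty\zeta_\infty$. We may thus take $\zeta_\infty$ real. It has the form $(\mu_i,0)_i$, with $\mu_i=0$ for $i\notin Z$.

Put $\zeta=KR\zeta_\infty$. Then $\zeta\to\zeta_\infty$, $\zeta'\to0$, and $H\zeta=K(\zeta_\infty-\zeta)\to0$. By (3.5), $\langle N\zeta,\zeta\rangle\to0$, and hence $t\|J\zeta\|^2\to0$.

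By (3.6),
$$(J\zeta)'=J\zeta_1,\qquad \zeta_1=\zeta'+\partial_\delta T(\nu,0)[\chi']\,\zeta.$$
The vector $\zeta_1$ is bounded. By (3.7), its $w_i$-component tends to $\mu_iv_i$ for $i\in Z$. Moreover, (2.5) gives
$$2t\langle J\zeta,J\zeta_1\rangle=(t\|J\zeta\|^2)'-t\|J\zeta\|^2\to0.$$
Consequently,
$$0=\lim\langle H\zeta,\zeta_1\rangle=\lim\langle N\zeta,\zeta_1\rangle=-\sum_{i\in Z}\mu_i^2\|v_i\|^2.$$
This forces $\zeta_\infty=0$, a contradiction. □

**Lemma 3.6.** *If $m>\kappa(p-1)$, the failing trajectories with all $v_i\ne0$ start in a null set.*

*Proof.* Suppose not. By a countable decomposition and Egorov's theorem, there are a time $t_0$ and a set $A$ of such initial weights with positive measure, on which:

- the set $Z$ is the same, and each $a_i$ has one fixed nonzero sign for $t\ge t_0$;
- $\chi'$ and $\chi''$ converge uniformly as $t\to\infty$.

Let $\chi$ start at a density point belonging to $A$. Let $\tilde\chi$ start in $A$, and put $\delta=\tilde\chi-\chi$. Uniform convergence and continuous dependence on bounded time intervals give
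$$\sup_{t\ge t_0}(\|\delta'\|+\|\delta''\|)\to0\quad\text{as }\tilde\theta(0)\to\theta(0)\text{ in }A. \tag{3.8}$$
Choose $\beta\in(0,c_0/2)$ as in Lemma 3.5. We will fix a small $\rho>0$ and then a large $t_1$. The constants $C$ below are independent of these choices and of $\tilde\chi$. We work at times $t\ge t_1$ with $\|\delta\|,\|\delta'\|,\|\delta''\|\le\rho$.

*Step 1: the equation for $\delta$.* Put
$$\bar T=\int_0^1T(\nu,\tau\delta)\,d\tau,\qquad \bar N=t\sum_k\int_0^1\big[(1-\tau)F_k(\chi)+\tau F_k(\tilde\chi)\big]\nabla^2F_k(\chi+\tau\delta)\,d\tau.$$
The mean Jacobian on the segment is $\bar J=J\bar T$, and $\tilde F-F=\bar J\delta$. Therefore
$$t(\tilde J^\top\tilde F-J^\top F)=t\bar J^\top\bar J\delta+t(\tilde J-\bar J)^\top\tilde F+t(\bar J-J)^\top F=(t\bar J^\top\bar J+\bar N)\delta.$$
Also, $(\tilde M-M)\tilde\chi'=E\delta$. Here $E$ is diagonal, with entries $a_i^2\tilde\chi_i'(e^{2\delta_i}-1)/\delta_i$ at the logarithmic coordinates and zero elsewhere. Subtracting the two equations (3.4) gives
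$$M\delta'=-S\delta,\qquad S=\bar T^\top H\bar T+W,\qquad W=\bar N-\bar T^\top N\bar T+E.$$
The matrix $S$ is symmetric. We claim that
$$\|\bar T-\mathrm{Id}\|+\|\bar T'\|+\|W\|+\|W'\|\le C\rho. \tag{3.9}$$

The bounds on $\bar T$ follow from Lemma 3.4. Both $E$ and $E'$ are $O(\sum_{i\in Z}a_i^2)$, so their norms are at most $\rho$ when $t_1$ is large.

To treat $\bar N$, use $D^2F(\chi+\tau\delta)=J\,\partial_\delta T(\nu,\tau\delta)$ together with
$$tJ^\top F=-M\chi',\qquad tJ^\top\tilde F=-T(\nu,\delta)^{-\top}\tilde M\tilde\chi'.$$
These express $\bar N$ as a smooth function of $(\nu,M,\chi',\delta,\delta')$ that equals $N$ when $\delta=\delta'=0$. The quantities $\nu,M,\chi'$ and their primed derivatives are bounded. Hence $\bar N-N$ and $(\bar N-N)'$ are $O(\rho)$. Since $N$ and $N'$ are bounded, (3.9) follows.

*Step 2: a differential inequality.* Put $d=\delta'-\beta\delta$, $\Psi=\langle Md,\delta\rangle$, and $\eta=\bar T\delta$. By (3.9),
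$$-Md=\bar T^\top(H+\beta M)\eta+O(\rho\|\delta\|).$$
For small $\rho$, Lemma 3.5 gives
$$\|\delta\|+\|\eta\|+\|H\eta\|\le C\|Md\|. \tag{3.10}$$
Furthermore,
$$\langle S'\delta,\delta\rangle=\langle H'\eta,\eta\rangle+2\langle H\eta,\bar T'\delta\rangle+\langle W'\delta,\delta\rangle,\qquad H'=-(H+K)R'(H+K).$$
By (2.5), $R'\to0$ and $M'\to0$. For small $\rho$ and large $t_1$, it follows that
$$|\langle(S+\beta M)'\delta,\delta\rangle|\le C\rho\|Md\|^2\le\langle Md,d\rangle.$$
Identity (3.3) now yields
$$\Psi'\ge2\beta\Psi. \tag{3.11}$$

*Step 3: the contradiction.* As $\delta(t_1)\to0$, the matrix $S(t_1)$ tends to $H(t_1)+O(\sum_{i\in Z}a_i(t_1)^2)$. By Lemma 3.3 and the density property, we can choose $\tilde\theta(0)\in A$ arbitrarily near $\theta(0)$ with $\Psi(t_1)>0$.

As long as $\|\delta\|\le\rho$, (3.11) keeps $\Psi$ positive. Positivity implies $\beta\|M^{1/2}\delta\|\le\|\delta'\|$, so $\|Md\|\le2\|\delta'\|$. By (3.10) and (3.8), we then have $\|\delta\|\le C\|\delta'\|<\rho/2$, provided that $\tilde\theta(0)$ is near enough.

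Thus (3.11) holds for all $t\ge t_1$, and $\Psi\to\infty$. But $\Psi\le\|\delta'\|\|\delta\|\le\rho^2$. □

We can now prove the main result.

**Theorem 3.7.** *Let $\xi_1,\dots,\xi_p$ be linearly independent, let $y\in\mathbb R^p$, and suppose that*
$$m>\kappa(p-1).$$
*For almost all initial weights, the gradient flow of the network in Definition 2.1 satisfies the following.*

1. *The error tends to zero, and $\phi(\theta(t))=O(1/t)$.*
2. *If $y$ is not exceptional, then $\theta(t)$ converges in norm, exponentially fast, to weights $\theta^*$ with $f_{\theta^*}(\xi_k)=y_k$ for all $k$.*

*Proof.* By Lemmas 3.2 and 3.6, $\phi\to0$ for almost all initial weights. Lemma 3.1 then gives $\phi(\theta(t))=\int_t^\infty\|\dot\theta\|^2=O(1/t)$.

Let $y$ be nonexceptional. We claim that there are $\varepsilon,\gamma>0$ such that
$$JJ^\top\ge\gamma^2\,\mathrm{Id}\quad\text{whenever }\phi\le\varepsilon. \tag{3.12}$$
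Otherwise there are sequences of weights and of unit vectors $\ell$ with $\phi\to0$ and $J^\top\ell\to0$. Pass to a subsequence on which $\ell\to\ell^*$, the signs $s_{ik}$ of $z_{ik}$ are constant, and each $|a_i|$ has a limit in $[0,\infty]$. Let $K$ be the support of $\ell^*$.

The $w_i$-components of $J^\top\ell$ give $a_i(1-x_{ik}^2)\to0$ for $k\in K$, by independence. Hence $b_{ik}\to0$ for $k\in K$. If $a_i\not\to0$, then also $x_{ik}\to s_{ik}$ on $K$, and the $a_i$-component gives
$$\sum_{k\in K}\sqrt{\pi_k}\,\ell_k^*(c+s_{ik})=0.$$
So the vectors $(c+s_{ik})_{k\in K}$ with $a_i\not\to0$ span a proper subspace. By (3.1), this subspace contains $(y_k)_{k\in K}$. This contradiction proves (3.12).

Once $0<\phi\le\varepsilon$, we have
$$\frac d{dt}\|F\|=-\frac{\|\dot\theta\|^2}{\|F\|}\le-\gamma\|\dot\theta\|\le-\gamma^2\|F\|.$$
Thus $\|F\|$ decays exponentially, and the remaining length of the trajectory is at most $\|F\|/\gamma$. □

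**Theorem 3.8.** *Under the assumptions of Theorem 3.7, the following holds for almost every $\theta^0$. Run Algorithm 2.4 from $\theta^0$ with any learning rates satisfying $0<\alpha_j\le\bar\alpha$ and $\sum_j\alpha_j=\infty$.*

1. *For each $\varepsilon>0$, if $\bar\alpha$ is small enough, some iterate has $\phi(\theta^j)<\varepsilon$.*
2. *If $y$ is not exceptional and $\bar\alpha$ is small enough, the iterates converge in norm to weights with zero error. Moreover, for some $C,c_1>0$,*
$$\phi(\theta^j)\le C\exp\Big(-c_1\sum_{l<j}\alpha_l\Big).$$

*The bound $\bar\alpha$ and the constants may depend on the network, the data, and $\theta^0$.*

*Proof.* By (2.4) and the discrete Gronwall inequality, $\theta^j$ is within $O(\bar\alpha)$ of $\theta(\sum_{l<j}\alpha_l)$ on each fixed time interval. With Theorem 3.7(1), this proves (1).

For (2), choose a ball about the limit $\theta^*$ of the flow on which (3.12) holds. For an iterate in this ball, (2.4) gives
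$$F(\theta^{j+1})=(\mathrm{Id}-\alpha_jJJ^\top)F(\theta^j)+O(\alpha_j^2\|F(\theta^j)\|).$$
For small $\bar\alpha$, it follows that
$$\|F(\theta^{j+1})\|\le(1-\gamma^2\alpha_j/2)\|F(\theta^j)\|,\qquad \|\theta^{j+1}-\theta^j\|\le C\big(\|F(\theta^j)\|-\|F(\theta^{j+1})\|\big).$$
Hence, once an iterate is sufficiently near $\theta^*$, all later iterates stay in the ball and form a path of finite length. The first paragraph provides such an iterate within a fixed time, and the rate follows. □

## 4. Examples of failure at every width

We now show that the width in Theorem 3.7 has to depend on the inputs. In the examples, one output weight tends to $+\infty$ and forces all the others to $-\infty$.

Let $e_1,e_2,e_3\in\mathcal H$ be orthonormal. For $m\ge2$, put $\varepsilon=1/m$ and
$$\xi_1=e_1,\qquad \xi_2=3e_1+\varepsilon e_2,\qquad \xi_3=2e_1+2\varepsilon e_2+e_3. \tag{4.1}$$
Since $e_2=m(\xi_2-3\xi_1)$ and $e_3=\xi_3-2\xi_2+4\xi_1$, the inverse Gram matrix has trace $22+10m^2$. Thus
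$$\kappa\le\tfrac{37}4(22+10m^2)\le144m^2.$$

**Theorem 4.1.** *Take $m\ge2$, the inputs (4.1), and $\pi_k=1$. Suppose that*
$$\Delta=\frac{y_2-y_3}2>0,\qquad B=\frac{y_2+y_3}2-y_1>0.$$
*Then there is a nonempty open set of initial weights from which the gradient flow with $m$ hidden neurons satisfies $\phi\to\Delta^2$ and $|a_i|\asymp\sqrt{\log t}$ for all $i$.*

*Proof.* Write $a=a_1$ and $d_{jk}=1-x_{jk}$. In this proof the index $i$ runs over $2,\dots,m$. Put $b_i=-a_i$, $g=\|\xi_3\|^2\in[5,6]$, and
$$P=2\Delta a\,d_{12},\qquad P_i=2\Delta b_id_{i3}.$$
Let $\varrho$ be the orthogonal projection of $r$ onto $(0,-1,1)^\perp$.

We choose a constant $K$, then a large $A$, and then a large starting time $t_0$. Constants in $O(\cdot)$ depend only on $m,c,y$. The symbol $o(1)$ denotes a quantity that is uniformly as small as we wish after $A$ and $t_0$ are so chosen. Consider the conditions

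- (a) $A/2\le a\le\log t$ and $a/(3m)\le b_i\le2a$;
- (b) $\|\varrho\|\le K/t$;
- (c) $2\varepsilon^2tP$ and $2gtP_i$ lie in $[\frac12,2]$;
- (d) $d_{13},d_{i2}\le t^{-21/20}$ and $d_{i1}\le t^{-1/20}$.

We also use the variables
$$h=z_{12}-3z_{11}=\varepsilon\langle w_1,e_2\rangle,\qquad Y=\frac{2a^2e^{2h}}{\Delta B^3},\qquad Y_i=\frac{e^{2z_{i3}}}{4\Delta b_i}.$$

*Initial weights.* At $t_0$, take
$$a=A,\quad b_i=b,\quad u_{13}=u_{i1}=u_{i2}=0,\quad Y=2\varepsilon^2t_0,\quad Y_i=2gt_0.$$
The remaining unknowns are $b$ and $z_{11}$. As $t_0\to\infty$, the equations $\varrho=0$ converge locally in $C^1$ to a system equivalent to
$$(c+1)(A-(m-1)b)=\tfrac12(y_2+y_3),\qquad Ad_{11}=B.$$
For large $A$, this system has a nondegenerate solution. So we can arrange $\varrho=0$ for large $t_0$, and (a)–(d) then hold strictly.

Start anywhere in a sufficiently small neighbourhood of this point. We show that, while (a)–(d) hold, none of their bounds can be reached.

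*Consequences of (a)–(d).* Both $f_\theta(\xi_2)$ and $f_\theta(\xi_3)$ equal $(c+1)(a-\sum b_i)+O(1/t)$. With (b), this gives
$$r=(0,-\Delta,\Delta)+O(K/t),\qquad a-\sum b_i=O(1),\qquad ad_{11}=B+o(1). \tag{4.2}$$
In particular, $e^{-2z_{11}}=(1+o(1))B/(2a)$. By (2.3),
$$\begin{gathered}
\dot u_{12}=(1+o(1))P,\qquad \dot u_{i3}=(1+o(1))P_i,\qquad \dot u_{11},\dot a,\dot b_i=O(K/t),\\
\dot u_{13},\dot u_{i1},\dot u_{i2}=O(Kt^{-21/20}\log t).
\end{gathered} \tag{4.3}$$

*Condition (b).* We have $J=O(1)$ and $J^\top(0,-1,1)=O(1/t)$. Up to $o(\|\varrho\|)$, the $a$-component of $J^\top\varrho$ is $(c+1)(\varrho_1+2\varrho_2)$, and its $w_1$-component is $2B\varrho_1e_1$. Therefore $\dot r=-JJ^\top r$ gives
$$\frac d{dt}\|\varrho\|\le-c_2\|\varrho\|+C/t\qquad(\varrho\ne0),$$
with $c_2,C>0$ independent of $K$. Take $K\ge\max(1,2C/c_2)$. For large $t_0$, the bound in (b) cannot be reached.

*Condition (c).* By (4.2), $PY=1+o(1)$ and $P_iY_i=1+o(1)$. Since $\dot h=\varepsilon^2(\dot u_{12}+2\dot u_{13})$, (4.3) gives
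$$\dot Y/Y=2\varepsilon^2P+o(1/t),\qquad \dot Y_i/Y_i=2gP_i+o(1/t).$$
Hence $\dot Y=2\varepsilon^2+o(1)$ and $\dot Y_i=2g+o(1)$. Integration improves (c) to
$$tP=\frac{m^2}2+o(1),\qquad tP_i=\frac1{2g}+o(1). \tag{4.4}$$

*Condition (d).* By (4.3), $u_{13},u_{i1},u_{i2}$ remain $O(1)$. Thus
$$z_{i1}=\frac2g z_{i3}+O(1),\qquad z_{i2}=\frac{6+2\varepsilon^2}{g}z_{i3}+O(1),\qquad z_{13}=2z_{11}+2h+O(1).$$
We also have $e^{2z_{i3}}\ge t$, $e^{2h}\ge t/(C\log^2t)$, and $z_{11}>0$. Consequently,
$$d_{i1}=O(t^{-1/3}),\qquad d_{i2}=O(t^{-13/12}),\qquad d_{13}=O(t^{-2}\log^4t),$$
which improves (d).

*Condition (a).* By (2.3), (4.2), and (d),
$$\dot a+\dot b_i=\sum_k(d_{1k}-d_{ik})r_k=-\frac{\dot u_{11}+P}{2a}-\frac{P_i}{2b_i}+o\Big(\frac1{at}\Big).$$
Moreover, $\dot z_{11}=\dot u_{11}+3P+o(1/t)$. So the quantity $Q_i=a+b_i-e^{-2z_{11}}/(2B)$ satisfies
$$\dot Q_i=\frac Pa-\frac{P_i}{2b_i}+o\Big(\frac1{at}\Big).$$
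Using (a) and (4.4), we obtain
$$\frac{m^2}2-\frac{3m}{20}-o(1)\le at\,\dot Q_i\le\frac{m^2}2+o(1).$$
Put $\hat a=m^{-1}\sum_iQ_i$ and $\hat b_i=Q_i-\hat a$. By (4.2), $\hat a=a+O(1)$ and $\hat b_i=b_i+O(1)$. The preceding bounds give
$$\frac12\le at\,\frac{d\hat a}{dt}\le\frac{m(m-1)}2+o(1),\qquad at\,\frac{d\hat b_i}{dt}\ge\frac{7m}{20}-o(1).$$
Thus $\hat a$ and $\hat b_i-\hat a/(2m)$ increase, and the latter is positive at $t_0$. Also, $t\,d(\hat a^2)/dt$ lies between two positive constants. It follows that
$$A-O(1)\le a\le A+O(\sqrt{\log t}),\qquad \frac a{2m}-O(1)\le b_i\le a+O(1).$$
This improves (a).

Therefore (a)–(d) hold for all $t\ge t_0$. The same estimates give $a,b_i\asymp\sqrt{\log t}$, and (4.2) gives $\phi\to\Delta^2$. □

**Remark 4.2.** For $m\ge3$, these networks can interpolate the data and have no spurious valleys [6, 7]. Nevertheless, training fails with positive probability under every nondegenerate Gaussian initialization, for an open set of targets.

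## 5. Conclusions

We have shown that more than $\kappa(p-1)$ hidden tanh or logistic neurons suffice for the gradient flow of a two-layer HFNN with one linear output to fit $p$ independent inputs from almost all initial weights. For nonexceptional targets the weights converge, and so does the HPORBP algorithm with sufficiently small, nonsummable learning rates.

The examples show that no width depending only on $p$ has this property. For $p=3$, the worst-case sufficient width grows at least like $\sqrt\kappa$ and at most like $\kappa$. Its exact order, and bounds on the training time and on the admissible learning rates, are not determined here.
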